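# On the optimal order of quasi-Newton methods for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the highest order of local convergence that a deterministic method can guarantee on nonlinear complementarity problems when it evaluates the function once per iteration. Let $\tau_p>1$ be the root of $t^{p+1}=t^p+1$. Consider solutions with $p\ge1$ positive components at which the Jacobian satisfies a Lipschitz condition and the Min reformulation is regular. On this class the optimal R-order is $\tau_p$, whatever the number of degenerate components. It is attained, from good approximations of the solution and its Jacobian, by Least-Change Secant-Update methods in a variable norm, applied to the Min or the Fischer reformulation with a threshold on small components. These methods solve one linear system per iteration and need no linear independence of the steps. Under the same assumptions Broyden's update can have R-order one. For every sparsity pattern with $r$ entries per row that contains the diagonal, the optimal order is $\tau_r$, in any dimension. Even for entire functions, no deterministic method guarantees an order above $\tau_{p-1}$.

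*Keywords:* Nonlinear complementarity problems; Quasi-Newton methods; Order of convergence; Degeneracy

## 1. Introduction

Given a continuously differentiable mapping $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. Its solutions are the zeros of the Min function $G$ and also of the Fischer function $\Phi$, where

$$G_i(x)=\min\{x_i,f_i(x)\},\qquad \Phi_i(x)=\sqrt{x_i^2+f_i(x)^2}-x_i-f_i(x).$$

Lopes, Martínez and Pérez [16] introduced Least-Change Secant-Update (LCSU) methods for both systems. An iteration costs one value of $F$ and one linear system, and convergence is superlinear even at degenerate solutions. They showed that $\Phi$ can have singular generalized Jacobians where $G$ has none, and they expected the Fischer reformulation to be the slower one under degeneracy. Related superlinear convergence results appear in [14,19,20,22].

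This leaves two questions. How fast can a method with one evaluation per iteration be? Is its speed limited by degeneracy, by the reformulation, or by the update?

For smooth systems, Gay [9] proved that Broyden's method has R-order at least $2^{1/(2n)}$. More recent explicit estimates, of the type $k^{-k/2}$ [15], give no order above one. The sequential secant method [1,25] has R-order at least $\tau_n$ (see Definition 1.1), provided that every $n$ consecutive steps are uniformly linearly independent [18, Section 11.3]. The iteration does not ensure this, and its safeguarded versions use restarts or additional evaluations [10,11]. Brent [3,4] obtained orders $1+(1+o(1))(\log n)/n$ per evaluation by reusing difference Jacobians, and raised the question of the best possible efficiency. For one variable, Brent, Winograd and Wolfe [5] proved that the order cannot exceed two. The optimality results in several variables that we know concern stationary iterations or prescribed positions of the points [12,26].

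Let the solution have $p$ positive and $m$ degenerate components. Under the local assumptions of Section 2 we prove the following.

- Broyden's update can have R-order one at a degenerate solution (Section 2).
- After a change of the norm in the least-change principle, both iterations of [16] have R-order at least $\tau_{p+m}$, for any affine structure of the Jacobian. With a threshold on small components, both have R-order at least $\tau_p$, and only the regularity of $G$ is needed. Nothing is assumed about the steps (Section 3).
- If each row of the Jacobian has $r$ unknown entries, a secant method with perturbed iterates has order $\tau_r$ for every $n$ (Section 4).
- For $p\ge1$, no deterministic algorithm guarantees more than $\tau_p$, or more than $\tau_{p-1}$ on entire functions. The order $\tau_r$ is optimal for every pattern with $r$ entries per row that contains the diagonal (Section 5).

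Thus neither degeneracy nor the choice between $G$ and $\Phi$ limits the attainable order, whereas the choice of update does. To our knowledge, the unconditional order and its optimality are also new for smooth systems. Section 6 gives a globalization and Section 7 some remarks.

Weighted least-squares and filtering approximations of the Jacobian were proposed in [2,23], and our update is related to them. Its analysis combines bounded deterioration, as in [16], with a telescoping product of determinants familiar from regression theory [13]. The threshold is the identification technique of [8]. The lower bound extends the successive perturbation idea of [5] to several variables.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $[A]_i$ for the $i$th row of $A$. For positive definite $W$ we put $\|A\|_W^2=\operatorname{tr}(AWA^T)$, so that $\|A\|_I$ is the Frobenius norm. Subvectors and principal submatrices are denoted by $x_J$ and $A_{JJ}$. Arithmetic is exact.

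**Definition 1.1.** For an integer $d\ge0$, $\tau_d$ is the root greater than one of $t^{d+1}=t^d+1$.

Thus $\tau_0=2$, $\tau_1\approx1.618$, $\tau_3\approx1.380$, and $\log\tau_d\sim(\log d)/d$.

**Definition 1.2.** A sequence converges to $x^*$ with R-order at least $t>1$ if, for each $t'\in(1,t)$, $\|x^k-x^*\|\le\exp(-t'^{\,k})$ for all large $k$. A convergent sequence for which no such $t$ exists has R-order one.

**Definition 1.3.** $\partial_B\Phi(x)$ is the set of limits of $\Phi'(y)$ as $y\to x$ through points of differentiability.

## 2. The basic iteration

### 2.1. The Min and Fischer rules

Let $A$ approximate $F'(x)$. We consider the step

$$\Gamma(x,A)=x-(D_a+D_bA)^{-1}\big(D_ax+D_bF(x)\big),\tag{1}$$

where $D_a=\operatorname{diag}(a_i)$ and $D_b=\operatorname{diag}(b_i)$ are given by one of the following rules.

*Min rule.* Take $(a_i,b_i)=(1,0)$ if $x_i<f_i(x)$, take $(0,1)$ if $x_i>f_i(x)$, and take either pair in case of equality. Then $D_ax+D_bF(x)=G(x)$.

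*Fischer rule.* Take $(a_i,b_i)=\xi_i/\|\xi_i\|-(1,1)$. Here $\xi_i=(x_i,f_i(x))$ if this pair is nonzero, and otherwise $\xi_i=(1,[A]_i\mathbf 1)$, with $\mathbf 1=(1,\dots,1)^T$. Then $D_ax+D_bF(x)=\Phi(x)$.

These are the two iterations of [16], with the auxiliary vector of the second fixed at $\mathbf 1$. We call them the *plain rules*. The *threshold variant* of either rule replaces $(a_i,b_i)$ by $(1,0)$ whenever $x_i\le\|G(x)\|^{1/2}$.

### 2.2. Local assumptions

(A1) $x^*$ solves the NCP.

Put $M=F'(x^*)$ and

$$\alpha=\{i:x_i^*>0\},\qquad \beta=\{i:x_i^*=f_i(x^*)=0\},\qquad\gamma=\{i:f_i(x^*)>0\},$$

so that $p=|\alpha|$ and $m=|\beta|$.

(A2) There is $L>0$ such that $\|F'(x)-M\|\le L\|x-x^*\|$ for $x$ near $x^*$.

(A3) $M_{JJ}$ is nonsingular whenever $\alpha\subset J\subset\alpha\cup\beta$ and $J\ne\emptyset$.

These are the assumptions (A1)–(A3) of [16], where the third is referred to as BD-regularity of $G$. For the plain Fischer rule we use instead:

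(A3′) All matrices in $\partial_B\Phi(x^*)$ are nonsingular.

The corresponding hypothesis in [16] involves only a subset of $\partial_B\Phi(x^*)$.

The *local assumptions* are (A1), (A2) and (A3′) for the plain Fischer rule, and (A1)–(A3) for the other three rules. We set

$$\begin{aligned}Z&=\gamma, & d&=p+m&&\text{for the plain rules},\\ Z&=\beta\cup\gamma, & d&=p&&\text{for the threshold variants}.\end{aligned}$$

In each case $x_Z^*=0$ and $d=n-|Z|$.

**Lemma 2.1.** *Under the local assumptions there exist $\varepsilon_1,\delta_1>0$ and $C\ge1$ such that, if $\|x-x^*\|\le\varepsilon_1$ and $\|A-M\|\le\delta_1$, then $x^+=\Gamma(x,A)$ is well defined and*

$$\|x^+-x^*\|\le C\big(\|(A-M)(x^+-x)\|+\|x-x^*\|^2\big),\tag{2}$$

$$\|x^+-x^*\|\le C\big(\|A-M\|+\|x-x^*\|\big)\|x-x^*\|\le\tfrac12\|x-x^*\|,\tag{3}$$

$$\|x_Z^+\|\le C\|x_Z\|^2,\tag{4}$$

$$\|x-x^*\|\le C\|G(x)\|.\tag{5}$$

**Proof.** Let $e=x-x^*$ and $B_*=D_a+D_bM$. The coefficients $a_i,b_i$ are bounded. We claim that, for $(x,A)$ near $(x^*,M)$:

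(i) $B_*^{-1}$ exists and is uniformly bounded;

(ii) $D_ax^*+D_bF(x^*)=O(\|e\|^2)$;

(iii) $|a_i|\ge1/2$ and $b_i=O(x_i^2)$ for $i\in Z$.

Suppose that the claim holds. By (ii) and (A2),

$$D_ax+D_bF(x)=B_*e+w,\qquad w=O(\|e\|^2).\tag{6}$$

For small $\delta_1$, the matrix $B=B_*+D_b(A-M)$ also has a uniformly bounded inverse. With $s=x^+-x$, (1) and (6) give

$$B_*(e+s)=-D_b(A-M)s-w,\qquad B(e+s)=D_b(A-M)e-w.$$

These identities prove (2) and, after reducing $\varepsilon_1$ and $\delta_1$, (3). The $i$th equation of the step is $a_ix_i^++b_i(f_i(x)+[A]_is)=0$, so (iii) gives (4). For the plain rules, (5) follows from (i), (6) and the inequality $|\Phi_i|\le(2+\sqrt2)|G_i|$ of [24].

We now prove the claim. The Min rule gives $(0,1)$ on $\alpha$ and $(1,0)$ on $\gamma$. Hence (ii) and (iii) are immediate, and (i) follows from (A3).

The Fischer rule gives $a_i=O(f_i(x)^2)$ on $\alpha$. On $\gamma$ it gives $b_i=O(x_i^2)$ and $a_i\to-1$. This proves (ii) and (iii). If $A=F'(x)$, then $D_a+D_bA$ is the limit of $\Phi'(x+t\mathbf 1)$ as $t\downarrow0$, so it belongs to $\partial_B\Phi(x)$. The coefficients are Lipschitz in $A$, uniformly in $x$, and $\partial_B\Phi$ is upper semicontinuous. Hence $B_*$ approaches the compact set $\partial_B\Phi(x^*)$ as $(x,A)\to(x^*,M)$, and (A3′) gives (i).

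For the threshold variants, (5) is already known from the Min rule. It shows that, near $x^*$, $x_i\le\|G(x)\|^{1/2}$ holds exactly when $i\notin\alpha$. This gives (ii) and (iii). Moreover, up to the signs of its rows, $B_*$ tends to the matrix that agrees with $M$ in the rows of $\alpha$ and with the identity in the others. That matrix is nonsingular by (A3). □

### 2.3. Loss of order with Broyden's update

Gay's theorem does not extend to degenerate solutions. This can be seen on the problem of [16, Example 4.1].

**Example 2.1.** Let $F(x)=(x_1+3x_2-1,\;x_1+x_2-1)$ and $x^*=(1,0)$. Assumptions (A1)–(A3) hold. We use the plain Min rule with Broyden's update, which for this full pattern is also Schubert's update [21].

Let $A_k$ differ from $M$ only in its first row, by $w_k^T$. The update preserves this form, and $w_{k+1}$ is the projection of $w_k$ on the line orthogonal to $x^{k+1}-x^k$. Define

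$$c_k=(-1,0),\quad n_k=(1,1)/\sqrt2\quad(k\text{ even}),\qquad c_k=(\tfrac12,-\tfrac12),\quad n_k=(0,1)\quad(k\text{ odd}).$$

Then $n_{k+1}\perp c_k$, and $n_k$ makes an angle of $45^\circ$ with both $-c_k$ and $n_{k+1}$. Start from $x^0=x^*+t_0c_0$ and $w_0=\delta n_0$, where $t_0,\delta>0$ are arbitrarily small.

Suppose that $x^k=x^*+t_kc_k$ with $0<t_k\le t_0$, that $0<\|w_k\|\le\delta$, and that $w_k$ is within $10^\circ$ of $n_k$. The second equation of the step is $f_2(x^{k+1})=0$ for even $k$ and $x_2^{k+1}=0$ for odd $k$. Hence $x^{k+1}=x^*+t_{k+1}c_{k+1}$. The first equation gives

$$\frac{t_{k+1}}{t_k}=\frac{-\langle w_k,c_k\rangle}{1-\langle w_k,c_{k+1}\rangle}\in\Big[\tfrac13\|w_k\|,\,2\|w_k\|\Big].$$

For small $\delta$, the step is therefore within $10^\circ$ of $-c_k$. It follows that $w_{k+1}$ is within $10^\circ$ of $n_{k+1}$ and that

$$\cos65^\circ\le\|w_{k+1}\|/\|w_k\|\le\cos25^\circ.$$

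By induction, $\log(1/t_k)$ lies between two positive multiples of $k^2$ for $k\ge1$. The convergence is superlinear, but its R-order is one.

## 3. An LCSU family of order $\tau_d$

### 3.1. The algorithm

Let $\mathcal S$ be an affine subspace of $\mathbb R^{n\times n}$ that contains $F'(x)$ for all $x$ near $x^*$. It may express sparsity, symmetry or known entries, or it may be the whole space.

**Algorithm 3.1.** Choose one of the four rules, $x^0$ and $A_0$, and put $W_0=I$. For $k=0,1,2,\dots$, compute

$$x^{k+1}=\Gamma(x^k,A_k),\qquad s^k=x^{k+1}-x^k,\qquad y^k=F(x^{k+1})-F(x^k).$$

Stop if $s^k=0$. Otherwise let $V_k=\{A\in\mathcal S:As^k=y^k\}$ and set

$$A_{k+1}=\operatorname{argmin}\{\|A-A_k\|_{W_k}:A\in V_k\},$$

$$W_{k+1}=W_k+v^k(v^k)^T,\qquad v^k=\frac{\|s^0\|}{(k+1)\|s^k\|^2}\,s^k.$$

When $\mathcal S=\mathbb R^{n\times n}$, the update is

$$A_{k+1}=A_k+\frac{(y^k-A_ks^k)(W_k^{-1}s^k)^T}{\langle s^k,W_k^{-1}s^k\rangle}.$$

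It costs $O(n^2)$ operations, since $W_k^{-1}$ changes by a matrix of rank one. For a sparsity pattern, the same formula applies to each row, with the corresponding principal submatrix of $W_k$.

The norm makes it expensive to change $A_k$ along short earlier steps, whose secant equations are the most accurate. Assumption (A5) of [16] requires the norms to converge to a fixed one. Ours grow without bound.

### 3.2. Convergence results

Write $E_k=A_k-M$ and $e_k=\|x^k-x^*\|$. We begin with a bounded deterioration principle in the growing norms.

**Lemma 3.1.** *If $\bar A\in V_k$, there is $\nu_k\ge0$ such that*

$$\|E_ks^k\|\le\nu_k\langle s^k,W_k^{-1}s^k\rangle^{1/2},\tag{7}$$

$$\|E_{k+1}\|_{W_{k+1}}^2+\nu_k^2\le\|E_k\|_{W_k}^2+\|\bar A-M\|_{W_{k+1}}^2.\tag{8}$$

**Proof.** Let $M'$ be the projection of $M$ on $V_k$ in the norm $\|\cdot\|_{W_k}$. Put

$$X=A_{k+1}-M',\qquad N=(A_k-A_{k+1})+(M'-M),\qquad\nu_k=\|N\|_{W_k}.$$

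Then $E_k=X+N$ and $E_{k+1}=X+(M'-M)$. Since $Xs^k=0$, we have $E_ks^k=(NW_k^{1/2})W_k^{-1/2}s^k$, which gives (7).

The matrix $X$ is parallel to $V_k$, while $N$ and $M'-M$ are orthogonal to $V_k$. Therefore

$$\|E_{k+1}\|_{W_k}^2+\nu_k^2=\|E_k\|_{W_k}^2+\|M'-M\|_{W_k}^2\le\|E_k\|_{W_k}^2+\|\bar A-M\|_{W_k}^2.$$

Adding $\|E_{k+1}v^k\|^2=\|(\bar A-M)v^k\|^2$ gives (8). □

**Theorem 3.1.** *Let the local assumptions hold, and put*

$$\Delta^2=\|E_0\|_I^2+(2n+20)L^2e_0^2.$$

*If $e_0$ and $\|E_0\|$ are sufficiently small, Algorithm 3.1 is well defined, $e_{k+1}\le e_k/2$, and $\sum_k\nu_k^2\le\Delta^2$. It either stops at $x^*$ or converges to $x^*$ Q-superlinearly.*

**Proof.** We may assume that (A2) and $F'(x)\in\mathcal S$ hold for $\|x-x^*\|\le\varepsilon_1$. Let $e_0\le\varepsilon_1$ and $\Delta\le\delta_1$. We show by induction that

$$\|E_k\|_{W_k}^2+\sum_{j<k}\nu_j^2\le\Delta^2.\tag{9}$$

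This is clear for $k=0$. Suppose that it holds up to $k$. Since $W_j\succeq I$, we have $\|E_j\|\le\delta_1$ for $j\le k$. Hence (3) gives

$$e_{j+1}\le\tfrac12e_j,\qquad\tfrac12e_j\le\|s^j\|\le\tfrac32e_j\qquad(j\le k).\tag{10}$$

In particular, $s^j=0$ only if $x^j=x^*$. Otherwise, the matrix $\bar A_j=\int_0^1F'(x^j+ts^j)\,dt$ belongs to $V_j$ and satisfies $\|\bar A_j-M\|\le Le_j$. By (10), $\|v^l\|\le3e_0/((l+1)e_l)$. Thus

$$\|\bar A_j-M\|_{W_{j+1}}^2\le L^2e_j^2\operatorname{tr}W_{j+1}\le L^2e_0^2\Big(n4^{-j}+9\sum_{l\le j}\frac{4^{l-j}}{(l+1)^2}\Big).$$

The sum of these bounds over $j$ is at most $\frac43(n+\frac32\pi^2)L^2e_0^2\le(2n+20)L^2e_0^2$. Summing (8) for $j\le k$ proves (9) for $k+1$.

Finally, (2), (7) and (10) give $e_{k+1}\le C(\frac32\nu_k+e_k)e_k$, and $\nu_k\to0$. □

The idea of the next proof is that a step can fall much short of quadratic convergence only if the determinant of the weight matrix grows accordingly. That determinant is controlled by the last $d$ errors.

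**Theorem 3.2.** *Let the local assumptions hold. If $e_0$ and $\|E_0\|$ are sufficiently small, then Algorithm 3.1 stops at $x^*$, or there is $q\in(0,1)$ such that*

$$\|x^k-x^*\|\le e_0\,q^{\tau_d^k}\qquad(k\ge1).$$

*Thus the R-order is at least $\tau_{p+m}$ for the plain rules and at least $\tau_p$ for the threshold variants.*

**Proof.** In addition to the conditions of Theorem 3.1, let $Ce_0\le1/4$ and $C\Delta\le1/10$. Suppose that the algorithm does not stop. Define

$$\omega_k=2^{1-2^k},\qquad\rho_k=\max\{e_k/e_0,\ \omega_k\}.$$

Then $\omega_{k+1}=\omega_k^2/2$, $\rho_0=1$ and $\rho_{k+1}\le\rho_k/2$. By (4) and induction, $\|x_Z^k\|\le e_0\omega_k^2$. Put

$$u^k=\frac{s^k}{5(k+1)e_0\rho_k^2},\qquad U_k=I+\sum_{j<k}u^j(u^j)^T,\qquad\sigma_k=\langle u^k,U_k^{-1}u^k\rangle^{1/2}.$$

By (10), $u^k$ is $v^k$ multiplied by a factor in $(0,1)$. Hence $U_k\preceq W_k$. We also have

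$$\|u^k\|\le\frac{0.3}{(k+1)\rho_k},\qquad\|u_Z^k\|\le\frac{0.4}{k+1}.\tag{11}$$

From (2), (7) and $W_k^{-1}\preceq U_k^{-1}$,

$$\frac{e_{k+1}}{e_0}\le(k+1)\rho_k^2\,(5C\Delta\sigma_k+Ce_0)\le(k+1)\rho_k^2\sqrt{1+\sigma_k^2}.$$

The last expression also bounds $\omega_{k+1}$, and hence $\rho_{k+1}$. Since $\det U_{k+1}=(1+\sigma_k^2)\det U_k$, multiplying these inequalities gives

$$\rho_{k+1}\le(k+1)!\,(\det U_{k+1})^{1/2}\prod_{j=0}^k\rho_j.\tag{12}$$

We next bound the determinant. For vectors $c_j\in\mathbb R^l$, the Cauchy–Binet formula and Hadamard's inequality give

$$\det\Big(I+\sum_jc_jc_j^T\Big)\le\sum_{|J|\le l}\ \prod_{j\in J}\|c_j\|^2.$$

The determinant of the positive definite matrix $U_{k+1}$ is at most the product of the determinants of its principal blocks on $Z$ and on the complement of $Z$. The second block has order $d$. We apply the last inequality to both blocks, using (11) and the monotonicity of $\rho_j\le1$. For $k\ge d$ this yields

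$$\det U_{k+1}\le\prod_{j\ge1}\Big(1+\frac{0.16}{j^2}\Big)\Big(1+\frac{0.09}{j^2}\Big)\prod_{j=k-d+1}^k\rho_j^{-2}\le4\prod_{j=k-d+1}^k\rho_j^{-2}.$$

Substitution in (12) gives

$$\rho_{k+1}\le2\,(k+1)!\prod_{j=0}^{k-d}\rho_j\qquad(k\ge d).\tag{13}$$

Let $\mu_k=-\log\rho_k$ and $T_k=\mu_0+\dots+\mu_k-k^{3/2}$. Since $\mu_k\ge k\log2$, $T_k$ is positive for large $k$. By (13),

$$\mu_{k+1}\ge T_{k-d}+(k-d)^{3/2}-O(k\log k).$$

For all large $k$ we therefore have both $\mu_{k+1}\ge T_{k-d}$ and $T_{k+1}\ge T_k+T_{k-d}$. The second inequality implies, by induction, that $T_k\ge c\tau_d^k$ for some $c>0$ and all large $k$. The first then gives $\mu_k\ge c'\tau_d^k$ for large $k$, and for all $k\ge1$ after reducing $c'>0$. Take $q=e^{-c'}$. □

## 4. Sparse problems

For large $d$, $\tau_d$ is close to one. Sparsity allows an order that does not depend on the dimension.

Assume that the entries of the $i$th row of $F'(x)$ outside a set $S_i$ are known constants, and let $\mathcal S$ be the set of matrices with these entries. Enlarging the sets if necessary, let $|S_i|=r\ge1$ for all $i$.

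Choose unit vectors $h^0,\dots,h^{r-1}$ whose restrictions to each $S_i$ are linearly independent, and put $h^{k+r}=h^k$. The normalized columns of an $n\times r$ Vandermonde matrix with distinct nodes always qualify [17]. For band matrices one can use the normalized indicators of the residue classes modulo $r$ [6].

The method moves each quasi-Newton point along one of these vectors, by an amount larger than its error. This keeps every row of the Jacobian approximation accurate without additional evaluations.

**Algorithm 4.1.** Choose one of the four rules and a point $\hat x$ with $G(\hat x)\ne0$. Put

$$\tau=\tau_r,\qquad\eta=\|G(\hat x)\|^{1/(2+\tau^r)},\qquad\eta_k=\eta^{1+\tau^k},\qquad z^0=\dots=z^r=\hat x.$$

For $k=0,1,2,\dots$, evaluate $F$ at $x^k=z^k+\eta_kh^k$. If $k\ge r$, find $A_k\in\mathcal S$ such that

$$A_k(x^j-x^k)=F(x^j)-F(x^k),\qquad j=k-r,\dots,k-1,\tag{14}$$

and set $z^{k+1}=\Gamma(x^k,A_k)$.

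Condition (14) is an $r\times r$ system for each row. No initial matrix is needed.

**Theorem 4.1.** *Let the local assumptions hold, with $\mathcal S$ as above. If $\hat x\ne x^*$ is sufficiently close to $x^*$, Algorithm 4.1 is well defined and*

$$\tfrac12\,\eta^{1+\tau_r^k}\le\|x^k-x^*\|\le\tfrac32\,\eta^{1+\tau_r^k}\qquad(k\ge0).$$

**Proof.** We show that there is a constant $K$ such that, for small $\eta$,

$$\|z^k-x^*\|\le K\eta\,\eta_k\qquad(k\ge0).\tag{15}$$

The theorem follows when $K\eta\le1/2$. For $k\le r$, (15) holds with any $K\ge C$, by (5) and the identity $\|G(\hat x)\|=\eta\eta_r$.

Assume (15) up to some $k\ge r$, with $K\eta\le1/2$. For $k-r\le j<k$, let $c^j=(x^j-x^k)/\eta_j$. Then

$$\|c^j-h^j\|\le K\eta+\tfrac32\,\eta_k/\eta_j\le K\eta+\tfrac32\,\eta^{\tau-1}.$$

These $h^j$ are a permutation of the $r$ chosen vectors. So, for small $\eta$, the restrictions of the $c^j$ to each $S_i$ form a nonsingular matrix, whose inverse has a bound independent of $k$ and $K$. In particular, (14) determines $A_k$. By (A2),

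$$\|(A_k-M)c^j\|\le\frac{L}{2\eta_j}\big(\|x^j-x^*\|^2+\|x^k-x^*\|^2\big)\le3L\eta_{k-r}.$$

The $i$th row of $A_k-M$ is supported in $S_i$, so $\|A_k-M\|\le C_1\eta_{k-r}$. Now (3) and $\tau^k+\tau^{k-r}=\tau^{k+1}$ give

$$\|z^{k+1}-x^*\|\le C_2\,\eta_{k-r}\eta_k=C_2\,\eta\,\eta_{k+1}.$$

The constants $C_1,C_2$ do not depend on $k$ or $K$. Taking $K=\max\{C,C_2\}$, and then $\eta$ small, completes the induction. □

For example, problems with tridiagonal Jacobians are solved with order $\tau_3\approx1.380$ per evaluation, for every $n\ge3$.

## 5. The optimal order

By a *method* we mean a point $x^0$ and arbitrary mappings $\Psi_k$ that generate

$$x^k=\Psi_k\big(F(x^0),\dots,F(x^{k-1})\big).$$

Every evaluation of $F$ counts as an iteration, including those used for differences or line searches. Memory and arithmetic are unlimited. A method that stops repeats its last point.

The next theorem shows that slow instances exist arbitrarily close to every problem, with the same degenerate indices.

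**Theorem 5.1.** *Let $\bar x$ solve the NCP for a continuously differentiable $\bar F$, with index sets $\alpha,\beta,\gamma$. Let $1\le r\le|\alpha|$, and for each $i\in\alpha\cup\beta$ let $T_i\subset\alpha$ have $r$ elements. For every method and every $\varepsilon>0$ there is a $C^2$ mapping $g$ with the following properties.*

1. *$g_i$ depends only on $x_{T_i}$ for $i\in\alpha\cup\beta$, and $g_i=0$ for $i\in\gamma$.*
2. *The components of $g$ and their partial derivatives of the first two orders are bounded by $\varepsilon$ on $Q=\{x:\|x-\bar x\|_\infty\le1\}$.*
3. *The NCP for $F=\bar F+g$ has a solution $x^*$ with $\|x^*-\bar x\|\le\varepsilon$ and index sets $\alpha,\beta,\gamma$.*
4. *For some $q\in(0,1)$, the method applied to $F$ satisfies $\|x^k-x^*\|\ge q^{\tau_r^k}$ for all $k$.*

*There is also an entire mapping $g$, real on $\mathbb R^n$, with these properties, if $\tau_r$ is replaced by $\tau_{r-1}$.*

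**Proof.** We call the two assertions cases (a) and (b). Let $c=1/(4n)$, and let $\lambda\in(0,c/(2n)]$ be small. Put $\eta_j=1$ for $j<0$. For $k\ge0$ define

$$\text{(a)}\quad\eta_k=\lambda^{k+1}\eta_{k-1}\eta_{k-r-1},\qquad\qquad\text{(b)}\quad\eta_k=\lambda^{(k+1)^2}\prod_{j\in J_k}\eta_j,$$

where $J_k$ consists of the nonnegative numbers among $k-1,\ k-1-r,\ k-1-2r,\dots$. In both cases $\eta_k\le\lambda\eta_{k-1}$.

We construct mappings $F^k=\bar F+g^0+\dots+g^{k-1}$ and points $z^k$, supported in $\alpha$, such that $F_i^k(z^k)=0$ for $i\in\alpha\cup\beta$. We start from $F^0=\bar F$ and $z^0=\bar x$. Below, $i$ ranges over $\alpha\cup\beta$.

*Choice of $z^{k+1}$.* Let $x^k$ be the point that the method generates from $F^k(x^0),\dots,F^k(x^{k-1})$. Any $r$ points of $\mathbb R^r$ lie in a hyperplane. So there is an affine function $\ell_{k,i}$ of $x_{T_i}$ with $\|\nabla\ell_{k,i}\|_\infty=1$ and

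$$\ell_{k,i}(x^j)=0\qquad\text{for }\max\{0,k-r+1\}\le j\le k.$$

Consider the cube of points supported in $\alpha$ with $\|z-z^k\|_\infty\le\eta_k$. Each inequality $|\ell_{k,i}(z)|<2c\eta_k$ holds on a fraction at most $2c$ of its volume. Since $2cn<1$, the cube contains a point $z^{k+1}$ with $|\ell_{k,i}(z^{k+1})|\ge2c\eta_k$ for every $i$.

For $l>j$ we have $\|z^l-z^{j+1}\|_\infty\le2\lambda\eta_j$. Since $2n\lambda\le c$ and $\ell_{j,i}(x^j)=0$, it follows that

$$|\ell_{j,i}(z^l)|\ge c\eta_j,\qquad\|(z^l-x^j)_{T_i}\|_\infty\ge c\eta_j/n\qquad(l>j).\tag{16}$$

Also $\|z^l-\bar x\|_\infty\le2\lambda$ for every $l$.

*Choice of $g^k$.* We put $g_i^k=-F_i^k(z^{k+1})P_{k,i}$, where $P_{k,i}$ depends only on $x_{T_i}$, equals one at $z^{k+1}$, and vanishes at $x^0,\dots,x^{k-1}$. The components of $g^k$ in $\gamma$ are zero. Then $F_i^{k+1}(z^{k+1})=0$, and the values already given to the method do not change.

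As long as the first partial derivatives of $F^k-\bar F$ are bounded by one on $Q$, we have

$$|F_i^k(z^{k+1})|\le\Lambda\eta_k,\tag{17}$$

where $\Lambda$ depends only on $\bar F$ and $n$.

In case (a), fix a smooth function $\psi$ on $\mathbb R^r$ with $\psi(0)=1$ that vanishes outside $(-1,1)^r$. Take

$$P_{k,i}(x)=\frac{\ell_{k-1,i}(x)}{\ell_{k-1,i}(z^{k+1})}\;\psi\Big(\frac{n\,(x-z^{k+1})_{T_i}}{c\,\eta_{k-r-1}}\Big),$$

omitting the first factor when $k=0$. The first factor vanishes at $x^j$ for $k-r\le j<k$. The second vanishes at all earlier points, by (16).

On the support of the second factor, the first is bounded by $2\eta_{k-r-1}/\eta_{k-1}$, and its partial derivatives by $1/(c\eta_{k-1})$. So $P_{k,i}$ and its derivatives of the first two orders are $O(1/(\eta_{k-1}\eta_{k-r-1}))$. By (17), the $C^2$ norm of $g^k$ is $O(\lambda^{k+1})$, with a constant independent of $k$ and $\lambda$.

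In case (b), take

$$P_{k,i}(x)=\prod_{j\in J_k}\frac{\ell_{j,i}(x)}{\ell_{j,i}(z^{k+1})}.$$

Each of $x^0,\dots,x^{k-1}$ is a zero of some factor. On the complex polydisc of radius $R\ge1$ about $\bar x$, (16) bounds the factor with index $j$ by $3nR/(c\eta_j)$. Hence, on that polydisc,

$$|g_i^k|\le\Lambda\,\lambda^{(k+1)^2}(3nR/c)^k.$$

These bounds are summable for every $R$. For $R=2$ their sum is $O(\lambda)$. By Cauchy's estimates, the $C^2$ norms of the $g^k$ on $Q$ also have sum $O(\lambda)$.

*The limit.* In both cases, for small $\lambda$, the condition needed for (17) is preserved at every step, and $g=\sum_kg^k$ has the stated regularity and properties 1 and 2. The points $z^k$ converge to a point $x^*$ supported in $\alpha$, and $F_i(x^*)=0$ for $i\in\alpha\cup\beta$. For small $\lambda$ we also have $x_\alpha^*>0$ and $F_\gamma(x^*)>0$. This gives property 3.

Since $F(x^j)=F^k(x^j)$ for $j<k$, the method applied to $F$ generates exactly the points $x^k$. By (16),

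$$\|x^k-x^*\|\ge c\eta_k/n.$$

Write $\eta_k=\lambda^{t_k}$. For large $k$,

$$t_k=t_{k-1}+t_{k-l-1}+O(k),$$

with $l=r$ in case (a). In case (b) this holds with $l=r-1$, because $J_k=\{k-1\}\cup J_{k-r}$. Since $\tau_l^{-1}+\tau_l^{-l-1}=1$, the quantity $\max_{j\le k}t_j\tau_l^{-j}$ increases by at most $O(k\tau_l^{-k})$ at step $k$. It is therefore bounded. So $t_k=O(\tau_l^k)$, and property 4 follows. □

An *algorithm* assigns a method to each pair $(x^0,A_0)$. It *has order $t$* on a class of pairs $(F,x^*)$ if, for every pair in the class, it converges with R-order at least $t$ whenever $(x^0,A_0)$ is sufficiently close to $(x^*,F'(x^*))$. The neighborhood may depend on $F$ in any way.

**Theorem 5.2.**

(i) *Fix $\alpha,\beta,\gamma$ with $p=|\alpha|\ge1$. On the class of problems satisfying* (A1)–(A3) *with these index sets, the largest order of an algorithm is $\tau_p$.*

(ii) *Fix sets $S_i$ with $i\in S_i$ and $|S_i|=r$. On the class of problems satisfying* (A1)–(A3) *in which $f_i$ depends only on $x_{S_i}$, the largest order of an algorithm is $\tau_r$.*

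(iii) *On the entire mappings in the class of* (i), *no algorithm has order greater than $\tau_{p-1}$.*

**Proof.** The orders in (i) and (ii) are attained, by Theorems 3.2 and 4.1.

Let $\tau$ be the bound asserted in one of the three cases. Suppose that an algorithm has order $t>\tau$, and fix $t'\in(\tau,t)$. In (i) and (iii) take $T_i=\alpha$. In (ii) take $\alpha=\{1,\dots,n\}$ and $T_i=S_i$. Let $\bar x$ and $\bar y$ be the indicator vectors of $\alpha$ and $\gamma$, and put $\bar F(x)=x-\bar x+\bar y$.

We combine the runs of the algorithm into a single method. Enumerate the triples $(x^0,A_0,N)$ with $x^0,A_0$ rational and $N\in\mathbb N$. For each triple, run the algorithm from $(x^0,A_0)$. Pass to the next triple as soon as an iterate with index $k\ge N$ lies outside $Q$ or satisfies $\|G(x^k)\|>\exp(-t'^{\,k})$.

Apply Theorem 5.1 to this method with a small $\varepsilon$. The resulting pair $(F,x^*)$ belongs to the class, because $F'$ is Lipschitz and close to the identity on $Q$. By the assumed order, some triple is never abandoned. The method reaches the first such triple after finitely many evaluations.

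On $Q$, the mapping

$$x-G(x)=\max\{0,\ \bar x-\bar y-g(x)\}$$

has Lipschitz constant at most $1/2$. So $\|x-x^*\|\le2\|G(x)\|$ on $Q$. The errors of the last run are therefore eventually at most $2\exp(-t'^{\,k})$. Its indices differ from those of the combined method by a constant, so this contradicts property 4 of Theorem 5.1. □

The plain rules are thus optimal at nondegenerate solutions. Their order $\tau_{p+m}$ also cannot be improved throughout a neighborhood of a degenerate problem with Lipschitz Jacobian. Indeed, make $x_\beta^*$ slightly positive and subtract a small constant vector from $F_{\alpha\cup\beta}$. This produces a solution with $p+m$ positive components, to which Theorem 5.1 applies.

## 6. A globalizing strategy

As in [16], the local method can be combined with a global one. Suppose that a global method, such as that of [7], generates points $w^j$ converging to a solution $x^*$ at which the hypotheses of Theorem 4.1 hold. If there is no sparsity, take $r=n$.

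**Algorithm 6.1.** For $j=0,1,2,\dots$, stop if $G(w^j)=0$. If $0<\|G(w^j)\|<1$, run Algorithm 4.1 from $\hat x=w^j$. Abandon the run and pass to the next $j$ if it becomes undefined or if $\|G(x^k)\|>\eta^{\tau_r^k}$ for some $k$.

**Corollary 6.1.** *As $\varepsilon\to0$, Algorithm 6.1 finds a point with $\|G(x)\|\le\varepsilon$ using a bounded number of global iterations and at most*

$$\frac{\log\log(1/\varepsilon)}{\log\tau_r}+O(1)$$

*further evaluations of $F$. The bounded terms depend on the problem and on $\{w^j\}$.*

**Proof.** The function $G$ is locally Lipschitz. By Theorem 4.1, a run started close enough to $x^*$ satisfies $\|G(x^k)\|\le C_3\eta^{1+\tau_r^k}\le\eta^{\tau_r^k}$ for all $k$. So only finitely many runs are abandoned, each after finitely many evaluations. For the last run, the acceptance test itself gives the bound. □

## 7. Final remarks

Under assumptions (A1)–(A3) of [16], one function value and one linear system per iteration suffice to reach the best order available to any deterministic method that uses only values of $F$. With the threshold, the Min and the Fischer reformulations both reach it.

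When $Z=\emptyset$, Section 3 uses only (2) and (3). The update therefore gives R-order at least $\tau_n$ with any step that satisfies those two estimates. This includes the ordinary quasi-Newton step for a smooth system whose Jacobian is nonsingular at the solution and satisfies (A2).

The lower bounds count evaluations of the whole vector $F$. They do not cover randomized methods, evaluations of single components, or symmetric Jacobians. For entire mappings we have only placed the optimal order in $[\tau_p,\tau_{p-1}]$, although this determines its logarithm asymptotically as $(\log p)/p$. We also do not know the exact order of the plain rules at a fixed degenerate solution.

Finally, $W_k$ is unbounded by design and may become ill-conditioned. An implementation would probably need to update a factorization of it. We have not studied rounding errors or carried out numerical experiments.

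## References

[1] J.G.P. Barnes, An algorithm for solving non-linear equations based on the secant method, *Comput. J.* 8 (1965) 66–72.

[2] M. Bierlaire, F. Crittin and M. Thémans, A multi-iterate method to solve systems of nonlinear equations, *European J. Oper. Res.* 183 (2007) 20–41.

[3] R.P. Brent, The computational complexity of iterative methods for systems of nonlinear equations, in: R.E. Miller and J.W. Thatcher, eds., *Complexity of Computer Computations* (Plenum, New York, 1972) 61–71.

[4] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* 10 (1973) 327–344.

[5] R.P. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* 20 (1973) 327–341.

[6] A.R. Curtis, M.J.D. Powell and J.K. Reid, On the estimation of sparse Jacobian matrices, *J. Inst. Math. Appl.* 13 (1974) 117–119.

[7] T. De Luca, F. Facchinei and C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, *Math. Programming* 75 (1996) 407–439.

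[8] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, *SIAM J. Optim.* 9 (1998) 14–32.

[9] D.M. Gay, Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.* 16 (1979) 623–630.

[10] D.M. Gay and R.B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in: *Nonlinear Programming 3* (Academic Press, New York, 1978) 245–281.

[11] W.B. Gragg and G.W. Stewart, A stable variant of the secant method for solving nonlinear equations, *SIAM J. Numer. Anal.* 13 (1976) 889–903.

[12] J. Jankowska, Theory of multivariate secant methods, *SIAM J. Numer. Anal.* 16 (1979) 547–562.

[13] T.L. Lai and C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* 10 (1982) 154–166.

[14] D.-H. Li and M. Fukushima, Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP, *Ann. Oper. Res.* 103 (2001) 71–97.

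[15] D. Lin, H. Ye and Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974 (2021).

[16] V.L.R. Lopes, J.M. Martínez and R. Pérez, On the local convergence of quasi-Newton methods for nonlinear complementarity problems, *Appl. Numer. Math.* 30 (1999) 3–22.

[17] G.N. Newsam and J.D. Ramsdell, Estimation of sparse Jacobian matrices, *SIAM J. Algebraic Discrete Methods* 4 (1983) 404–418.

[18] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[19] F.A. Potra, L. Qi and D. Sun, Secant methods for semismooth equations, *Numer. Math.* 80 (1998) 305–324.

[20] L. Qi, On superlinear convergence of quasi-Newton methods for nonsmooth equations, *Oper. Res. Lett.* 20 (1997) 223–228.

[21] L.K. Schubert, Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian, *Math. Comput.* 24 (1970) 27–30.

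[22] D. Sun and J. Han, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, *SIAM J. Optim.* 7 (1997) 463–480.

[23] S.W. Thomas, Sequential estimation techniques for quasi-Newton algorithms, Ph.D. Thesis, Cornell University, Ithaca, NY (1975).

[24] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.* 89 (1996) 17–37.

[25] P. Wolfe, The secant method for simultaneous nonlinear equations, *Comm. ACM* 2 (12) (1959) 12–13.

[26] H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, *SIAM J. Numer. Anal.* 11 (1974) 934–949.
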